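# Limits of Rewriting for First-Order Roundoff Error Bounds using Approximate Derivations and Compensated Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tools such as FPBern and FPKriSten bound the first-order roundoff error of a given program in the simple rounding model. We ask how small this error becomes if the program may be replaced by any straight-line program for the same polynomial or rational function on a box. For programs that end by subtracting a correction of exact value zero, we find the exact infimum, through a duality with approximate derivations of the real line. Arbitrary programs gain at most one rounding of the result.

Let $\Lambda_0$ be the error caused by rounding only the inputs and the result. The infimum over all programs equals $\Lambda_0$ if dyadic constants are exact. It is at most $2\Lambda_0$ if all constants are rounded, and the factor $2$ is sharp. An explicit transformation approaches both bounds without branches or extra precision. It adds tables of constants and multiplies the size by a squared logarithm. With exact dyadic constants, and for a fixed non-affine function that needs more than one operation, the least size of a program that is everywhere within $\delta$ of $\Lambda_0$ has order $1/\delta$. All results concern first-order errors in the model.

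## 1 Introduction

A formula over the real numbers can be programmed in many ways, and these programs commit different roundoff errors. When the certified error bound of a critical routine is too large, one can sharpen the analysis or change the program.

The first option is well understood. FPTaylor [2], Real2Float [3] and the two algorithms of Magron, Rocca and Dang [1] attach an error variable to each rounding and maximize the part of the error that is linear in these variables. For polynomial programs, the Bernstein and Krivine-Stengle bounds of [1] converge to this maximum.

This paper studies the second option. *What is the smallest value of this maximum over all programs that implement a given function, and how large must a program be to approach it?*

### 1.1 Overview

The running example of [1] is $f(x)=x^2-x$ on $[0,1]$, evaluated as $x\times x-x$. The linear part of its error is
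$$l(x,\mathbf e)=(2x^2-x)e_1+x^2e_2+(x^2-x)e_3,\qquad |e_j|\le\varepsilon .$$
Its worst case at $x$ is $\varepsilon$ times
$$|2x^2-x|+x^2+|x^2-x|, \tag{1}$$
which gives the bound $2\varepsilon$. The first and last terms come from rounding the input and the result. The middle term seems to depend on the evaluation scheme.

If every constant is rounded, as in the model of [1], no program can avoid it. A machine that multiplies every number by $1+\varepsilon$ is legal to first order and commits no error in additions. This will show that every program for $f$ has error at least (1) at every point.

Exact constants change the answer. If the constant $1$ is exact, the program $x\times(x-1)$ has the bound $\varepsilon$. Larger programs with exact dyadic constants come within $\delta$ of the two unavoidable terms on the whole interval. We will see that the smallest such program has size of order $1/\delta$.

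### 1.2 Related Works

Rewriting tools such as [4], [5] search heuristically for accurate forms of an expression. They give no lower bound valid for all programs.

The closest work is that of Demmel, Dumitriu and Holtz [6], surveyed in [7]. They quantify over all algorithms in the same rounding model and ask whether a polynomial can be evaluated with small relative error. They stress that the available constants matter and that exact splitting tricks cannot be expressed in the model. Their question is qualitative, whereas we look for the best constant. Optimality in restricted settings goes back to Viten'ko [8] for sums and products, and to Miller [9] for the trade-off between speed and stability.

Our upper bounds use compensation, introduced for sums by Kahan [10] and developed by Neumaier [11] among others. Hallman and Ipsen [12] obtain the first-order constant $3$ for Kahan's algorithm in the simple model. Langlois [13] corrects a general program by combining the local rounding errors with the derivatives of Linnainmaa [14]. We follow that scheme. However, [13] obtains the local errors from exactness properties of floating point numbers, and our main task is to measure them without any exact operation. Extra precision, as used in [15], is not available in the model either.

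We borrow three further ideas. Two-wire bits and the restoring map $3p^2-2p^3$ are due to von Neumann [16]. Subtracting a tabulated constant is standard in function evaluation [17]. Our duality is analogous to Bavard's duality between commutator length and quasimorphisms [18].

### 1.3 Key Contributions

The following results hold for straight-line programs and first-order errors in the simple rounding model.

▶ We determine the optimal error of compensated programs, for any set of exact constants. One program comes arbitrarily close to it on the whole box, and no program beats it by more than one rounding of the result (Theorem 1).

▶ The optimum over all programs is $\Lambda_0$ if dyadic constants are exact. It is always at most $2\Lambda_0$, and this factor is attained when all constants are rounded (Corollary 1).

▶ We transform a program of size $m$ with $n$ inputs into one of size $O(nK+m\log^2(mMK/\delta))$, where $M$ bounds the values and sensitivities of the given program. The result meets these upper bounds up to $\delta+O(1/K)$, with an implied constant that depends only on the function and the box (Theorem 2).

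▶ The rate $1/K$ is optimal for programs with $K$ exact constants, whatever their size, if the function is not affine and needs more than one operation (Theorem 3).

Section 2 fixes the model, and Section 3 proves these results. Section 4 applies them to sums, products, dot products and three benchmarks of [1].

## 2 Preliminaries

Let $\mathbf X\subset\mathbb R^n$ be a compact box with nonempty interior. Let $f$ be a rational function whose denominator has no zero on $\mathbf X$. We assume that $f$ is neither a constant nor a coordinate $x_i$. We write $\|g\|_{\mathbf X}=\max_{\mathbf X}|g|$.

### 2.1 Programs and the Simple Rounding Model

A *program* $P$ of size $m$ is a list of nodes $v_1,\dots,v_m$. The first $n$ nodes are the inputs. Every other node is a real constant or an operation $v=a\circ b$ on two earlier nodes, with $\circ\in\{+,-,\times,/\}$. Divisors have no zero on $\mathbf X$. We use the same letter for a node and for its exact value. The program *implements* $f$ if $v_m=f$ on $\mathbf X$.

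We fix a set $C\subseteq\mathbb R$ of *exact constants*. Each node $v$, except the constants in $C$, is multiplied by its own factor $1+e_v$. A node is rounded once, however often it is used. The model described in [1] has $C=\emptyset$. The other natural choice is the set $\mathbb D$ of dyadic rationals, each of which is representable at large enough precision.

The *form* $l_v$ of a node is the part of its error that is linear in $\mathbf e$. For an input or a rounded constant it is $v\,e_v$, and for an exact constant it is $0$. For an operation,
$$l_v=\partial_av\;l_a+\partial_bv\;l_b+v\,e_v, \tag{2}$$
where $(\partial_av,\partial_bv)$ is $(1,\pm1)$, $(b,a)$ or $(1/b,-v/b)$. We denote by $\|l_v\|$ the sum of the absolute values of the coefficients. It is a continuous function of $\mathbf x\in\mathbf X$.

Write $l_{v_m}=\sum_js_j(\mathbf x)e_j$ and set
$$\Lambda_P=\sum_j|s_j|,\qquad \kappa=\sum_{i=1}^n|x_i\,\partial_if|,\qquad \Lambda_0=\kappa+|f| .$$
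The quantity $\overline l'$ approximated in [1] is $\|\Lambda_P\|_{\mathbf X}$.

The *adjoint* $\bar v_j$ is the sum, over all paths from $v_j$ to $v_m$, of the product of the local derivatives along the path. Thus $\bar v_m=1$, and $\bar v_i=\partial_if$ for $i\le n$. The reverse mode of differentiation [14] computes all adjoints with $O(m)$ further nodes, and divides only by divisors of $P$.

**Lemma 1 (Telescoping).** *Fix $\mathbf x$ and attach a vector $y_v$ to each node. Put $\Delta_v=y_v$ for a constant and $\Delta_v=y_v-\partial_av\,y_a-\partial_bv\,y_b$ for an operation. Then*
$$y_{v_m}-\sum_{i=1}^n\partial_if\;y_{x_i}=\sum_{j>n}\bar v_j\,\Delta_{v_j}.$$

*Proof.* Substitute $y_v=\Delta_v+\partial_av\,y_a+\partial_bv\,y_b$ repeatedly, starting from $v_m$. ∎

Taking $y_v=l_v$ gives $s_j=\bar v_jv_j$ for every rounded node. The inputs therefore contribute exactly $\kappa$ to $\Lambda_P$, and the last node contributes $|f|$. Hence $\Lambda_P\ge\Lambda_0$. If the inputs are exact, the error is $\Lambda_P-\kappa$, so our results also cover that case.

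### 2.2 Zero Nodes and Compensation

The next property follows at once from (2).

**Property 1.** *If the nodes $z,z'$ vanish at $\mathbf x$ and $w$ is any node, then at $\mathbf x$*
$$l_{z\pm z'}=l_z\pm l_{z'},\qquad l_{wz}=w\,l_z,\qquad l_{z/w}=l_z/w\quad(w\neq0).$$

A *zero node* is a node whose exact value vanishes identically. Its form need not vanish. By Property 1, zero nodes can be combined with inaccurately computed coefficients at no cost. A program is *compensated* if its last operation subtracts a zero node.

**Lemma 2 (Compensated sum, cf. [10], [11]).** *The sum $S$ of nodes $a_1,\dots,a_K$ can be computed with $O(K)$ additions and subtractions so that $\|l_S-\sum_kl_{a_k}\|\le2\sum_k|a_k|$.*

*Proof.* Let $S_1=a_1$. For $k\ge2$, let $S_k=S_{k-1}+a_k$ and $z_k=(S_k-S_{k-1})-a_k$. Each $z_k$ is a zero node, and its form differs from $l_{S_k}-l_{S_{k-1}}-l_{a_k}$ by a form of norm $|a_k|$. Return $S_K-\sum_kz_k$. The forms telescope, and the last rounding adds $|S|$. ∎

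### 2.3 Approximate Derivations

**Definition 1.** An *approximate derivation* is a function $D:\mathbb R\to\mathbb R$ that vanishes on $C$ and satisfies, for all $a,b$:

- (D1) $|D(a)|\le|a|$;
- (D2) $|D(a+b)-D(a)-D(b)|\le|a+b|$;
- (D3) $|D(ab)-bD(a)-aD(b)|\le|ab|$.

Taking the supremum over all of them, we set
$$N_C(\mathbf x)=\sup_D\Big|D(f(\mathbf x))-\sum_{i=1}^n\partial_if(\mathbf x)\,D(x_i)\Big| .$$

The conditions say that replacing every number $a$ by $a+\varepsilon D(a)$ is a legal rounding, to first order.

By (D1) and (D2), $D$ is odd, so (D2) also holds for differences. Then $|D(a)-D(b)|\le2|a-b|$, so $D$ is continuous and $N_C$ is lower semicontinuous. Applying (D3) to $a=(a/b)\,b$ gives the corresponding inequality for quotients. Thus every operation $v=a\circ b$ satisfies
$$|D(v)-\partial_av\,D(a)-\partial_bv\,D(b)|\le|v| . \tag{3}$$

**Lemma 3.** *Each of the following functions satisfies (D1)–(D3):*

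1. *the identity;*
2. *any odd $\frac12$-Lipschitz function that is nonnegative on $[0,\infty)$;*
3. *$\operatorname{sgn}(a)\max(|a|-\tau,0)$, for $\tau\ge1$;*
4. *$\operatorname{sgn}(a)\min(|a|,1)$.*

*Proof.* Condition (D1) is clear. For (D2), write $D(a)+D(b)=D(a)-D(-b)$. In case 2, this number and $D(a+b)$ both have modulus at most $|a+b|/2$. In the other cases $D$ is nondecreasing and $1$-Lipschitz, so both lie between $0$ and $a+b$.

Put $\phi(a)=D(a)/a$, which lies in $[0,1]$. Then (D3) reduces to $\phi(a)+\phi(b)-\phi(ab)\le1$ for $ab\neq0$. This is clear in case 1, and in case 2, where $\phi\le\frac12$. In case 3, either $\phi(a)\phi(b)=0$, or $|b|>1$ and $\phi(ab)\ge\phi(a)$. In case 4, it follows from $\phi(ab)\ge\phi(a)\phi(b)$. ∎

## 3 The Best Roundoff Error Bound and Its Cost

We first prove lower bounds and match them by duality. We then give an efficient construction and show that its rate of convergence is optimal.

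### 3.1 Lower Bounds Valid for All Programs

**Proposition 1.** *Let $P$ implement $f$, with last operation $v=a\circ b$. Then $\Lambda_P\ge\kappa+N_C$. Moreover, every approximate derivation $D$ satisfies*
$$\Lambda_P\ \ge\ \Lambda_0+\Big|\partial_av\,D(a)+\partial_bv\,D(b)-\sum_i\partial_if\,D(x_i)\Big| . \tag{4}$$

*Proof.* Apply Lemma 1 with $y_{v_j}=D(v_j)$. Then $\Delta_{v_j}=0$ for exact constants. For the other nodes with $j>n$, (D1) and (3) give $|\bar v_j\Delta_{v_j}|\le|s_j|$. Summing proves the first claim. For (4), move the term $j=m$ to the left-hand side before summing. ∎

When Proposition 1 is applied to a given program, $C$ may be replaced by the finite set of exact constants that the program uses.

**Lemma 4.** *Suppose that $f$ cannot be computed with one operation, and that $P$ implements $f$ and ends with a product or a quotient. Then $\Lambda_P\ge\Lambda_0+|f|$.*

*Proof.* Discard the operations that have no path to the output. At least two operations remain, and the last but one, $v_j$, is used only by the output. The output is not $v_j/v_j$, because $f$ is not constant. Hence $s_j$ is $f$, $-f$ or $2f$. ∎

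**Proposition 2.** *Let $C=\emptyset$, and suppose that $f$ is not of the form $c\,\mathbf x^{\alpha}$ with $\alpha\in\mathbb Z^n$. Then every program that implements $f$ satisfies*
$$\Lambda_P\ \ge\ \Lambda_0+\Big|f-\sum_ix_i\,\partial_if\Big| . \tag{5}$$

*Proof.* Apply Lemma 1 with $y_v=v$. Then $\Delta_v=0$ for sums and differences, and $|\Delta_v|=|v|$ for constants, products and quotients. These last three kinds of nodes therefore contribute at least $|f-\sum_ix_i\partial_if|$ to $\Lambda_P$. The inputs contribute $\kappa$. It remains to find a sum or difference that contributes at least $|f|$.

Expand the rounded output through products and quotients, stopping at inputs, constants, sums and differences. This writes it as a product of integer powers of the rounded values of these nodes, times factors $(1+e)^{\pm1}$ that belong to products and quotients. By the hypothesis on $f$, some sum or difference has a nonzero exponent. Let $v_j$ be the last one, and let $k$ be its exponent. No other factor depends on $e_j$, so $s_j=kf$. ∎

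**Example 1.** For $f=x^2-x$ we have $|f-xf'|=x^2$, so the right-hand side of (5) is (1). The program analyzed in [1] is therefore optimal at every point, among all programs whose constants are rounded.

### 3.2 The Exact Optimum for Compensated Programs

**Theorem 1 (Duality).** *Let $C\subseteq\mathbb R$ be arbitrary. The following hold on $\mathbf X$ for programs that implement $f$.*

1. *Every program satisfies $\Lambda_P\ge\Lambda_0+N_C-|f|$.*
2. *Every compensated program satisfies $\Lambda_P\ge\Lambda_0+N_C$.*
3. *For each $\delta>0$, some compensated program satisfies $\Lambda_P\le\Lambda_0+N_C+\delta$. It can be taken division-free if $f$ is a polynomial.*

*Proof.* Part 1 is in Proposition 1. Part 2 is (4) with $a=f$ and $b=0$. We prove part 3 in three steps.

*Step 1: the dual problem.* Let $V$ be the real vector space with one basis vector $[a]$ for each $a\in\mathbb R$. We call the following vectors *relations*, and give each a cost $w$:

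- $[a]$, with cost $0$ if $a\in C$ and $|a|$ otherwise;
- $[a+b]-[a]-[b]$, with cost $|a+b|$;
- $[ab]-b[a]-a[b]$, with cost $|ab|$.

For $\mu\in V$, let $\|\mu\|_*$ be the infimum of $\sum_r|\lambda_r|w(r)$ over all finite decompositions $\mu=\sum_r\lambda_rr$ into relations. This is a seminorm. A linear functional $[a]\mapsto D(a)$ is dominated by it exactly when $D$ is an approximate derivation. By the Hahn-Banach theorem, for each $\xi\in\mathbf X$,
$$N_C(\xi)=\|\mu_\xi\|_*,\qquad\text{where }\ \mu_\xi=[f(\xi)]-\sum_i\partial_if(\xi)\,[\xi_i].$$

*Step 2: a correction at one point.* Let $y$ be any node that computes $f$. Fix $\xi$ and a decomposition $\mu_\xi=\sum_r\lambda_rr$ of cost less than $N_C(\xi)+\delta/2$.

Create one constant node $\underline a$ for each number $a$ among $f(\xi)$, the $\xi_i$, and the numbers that occur in these relations. Let $L$ be the linear map with $L[a]=l_{\underline a}$.

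If $r$ is the relation of a sum or a product $a\circ b$, let $z_r$ be the zero node $\underline{a\circ b}-(\underline a\circ\underline b)$. If $r=[a]$, let $z_r$ be the constant $0$. In all cases, (2) gives
$$\|L(r)-l_{z_r}\|=w(r).$$

Write $f(\mathbf x)-f(\xi)=\sum_ig_i(\mathbf x)(x_i-\xi_i)$, where the $g_i$ are rational functions with the same denominator as $f$. Then $g_i(\xi)=\partial_if(\xi)$. Compute the $g_i$ in any way, and form the zero node
$$z_\xi=\big(y-\underline{f(\xi)}\big)-\sum_ig_i\cdot\big(x_i-\underline{\xi_i}\big)+\sum_r\lambda_rz_r .$$
At $\mathbf x=\xi$ the differences in parentheses vanish. Property 1 gives, at that point,
$$l_y-l_{z_\xi}=\sum_i\partial_if(\xi)\,l_{x_i}+L(\mu_\xi)-\sum_r\lambda_rl_{z_r}
=\sum_i\partial_if(\xi)\,l_{x_i}+\sum_r\lambda_r\big(L(r)-l_{z_r}\big).$$
Hence
$$\|l_y-l_{z_\xi}\|<\kappa+N_C+\delta/2 \tag{6}$$
holds at $\xi$. By lower semicontinuity of $N_C$, it holds on a neighborhood of $\xi$ in $\mathbf X$.

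*Step 3: gluing.* Finitely many of these neighborhoods cover $\mathbf X$. Let $z_\nu$ be their zero nodes, all built on the same node $y$, and let $(p_\nu)$ be a continuous partition of unity subordinate to the cover.

Let $\chi_\nu$ be the Bernstein approximation of $p_\nu$ of multi-degree $(k,\dots,k)$ on $\mathbf X$. These polynomials are nonnegative on $\mathbf X$, sum to $1$, and tend uniformly to the $p_\nu$. Let $P$ return $y-\sum_\nu\chi_\nu z_\nu$. By Property 1,
$$\Lambda_P\le|f|+\sum_\nu\chi_\nu\,\|l_y-l_{z_\nu}\| .$$
The norms on the right are bounded on $\mathbf X$ and do not depend on $k$. For large $k$, replacing $\chi_\nu$ by $p_\nu$ changes the sum by at most $\delta/2$. Then (6) concludes the proof. ∎

**Corollary 1.** *Let $\Lambda^*(\mathbf x)=\inf_P\Lambda_P(\mathbf x)$, over all programs that implement $f$.*

1. *For every $C$, we have $\Lambda_0\le\Lambda^*\le2\Lambda_0$ and $\inf_P\|\Lambda_P\|_{\mathbf X}\le2\|\Lambda_0\|_{\mathbf X}$.*
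2. *If $C=\mathbb D$, then $\Lambda^*=\Lambda_0$.*
3. *Let $C=\emptyset$. If $f$ is as in Proposition 2, and $f\ge0$ and all $x_i\partial_if\le0$ on $\mathbf X$, then $\Lambda^*=2\Lambda_0$.*

*In cases 2 and 3, the infimum is approached uniformly on $\mathbf X$.*

*Proof.* By (D1), $N_C\le\Lambda_0$. A continuous function that vanishes on $\mathbb D$ is zero, so $N_{\mathbb D}=0$. Theorem 1 now gives all the upper bounds, uniformly on $\mathbf X$. The lower bounds are $\Lambda_P\ge\Lambda_0$ and, in case 3, inequality (5). ∎

Case 3 applies, for example, to $1-x^2$ on $[0,1]$.

**Remark 1.** The gap $|f|$ between parts 1 and 2 of Theorem 1 cannot be removed. Take $C=\emptyset$ and $f=x^d$ with $d\ge2$. The identity gives $N_C\ge(d-1)|f|$, so repeated multiplication attains part 1. In case 3 of Corollary 1, on the other hand, part 2 holds for all programs.

### 3.3 Algorithm Compensate

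The proof of Theorem 1 gives no control on the size of the program. We now approach $\Lambda_0$ and $2\Lambda_0$ by transforming a given program node by node.

**Theorem 2.** *Let $P$ implement $f$ with size $m$. Let $M\ge2$ bound on $\mathbf X$ all $|v_j|$, $|\bar v_j|$ and $\|l_{v_j}\|$, and $1/|b|$ for each divisor $b$. Put $\rho=0$ if $\mathbb D\subseteq C$, and $\rho=1$ otherwise. For every power of two $K\ge1$ and every $\delta\in(0,1]$, there is a compensated program $P'$ that implements $f$, has size at most*
$$c_0\big(nK+m\log^2(mMK/\delta)\big),$$
*and satisfies on $\mathbf X$*
$$\Lambda_{P'}\le(1+\rho)\Lambda_0+\frac{c_0}{K}\Big(\|f\|_{\mathbf X}+\sum_i\|x_i\|_{\mathbf X}\,|\partial_if|\Big)+\delta .$$
*Here $c_0$ is an absolute constant. If $P$ is division-free, so is $P'$.*

The construction splits each node into $B$ binary digits and a small remainder. The digits go through a Boolean circuit, which is almost insensitive to relative errors. Two difficulties arise. A polynomial can only produce approximate digits, while $P'$ must implement $f$ exactly. Also, a digit is undetermined near the points where it jumps.

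In this section $O(\cdot)$ hides absolute constants. In an identity between forms, it stands for a form whose norm is so bounded.

A quantity is *moderate* if it is at most $2^{p(B)}$ for an absolute polynomial $p$. It is *negligible* if it is at most $2^{-2^B}$ times a moderate quantity. We take $B$ larger than an absolute constant, so that every negligible quantity below is at most $2^{-2B}$. A node is *null* at $\mathbf x$ if both its value and its form are negligible there. The product of a null node and a node with moderate value and form is null.

#### 3.3.1 Exact arithmetic on approximate bits

A *bit* is a pair of nodes $(\beta,\beta')$ with $\beta+\beta'=1$ identically, whose values on $\mathbf X$ lie in $[0,1]$ and whose forms are moderate. It is *settled* at $\mathbf x$ if one of its nodes is null there. It then *represents* $0$ if $\beta$ is null, and $1$ if $\beta'$ is null.

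To *clean* a bit, multiply both nodes by $2-(\beta+\beta')$. This keeps the exact values. By (2), the new form of $\beta$ is $\beta'l_\beta-\beta\,l_{\beta'}+O(\beta)$. For a settled bit the first two terms are negligible, so after cleaning
$$\|l_\beta\|\le O(\beta)+\text{negligible}, \tag{7}$$
and likewise for $\beta'$.

**Lemma 5.** *Let $G$ be a sum of $O(B^2)$ terms. Suppose that each term is $\pm2^k$, with $|k|=O(B)$, times a product of at most two bits. Then $G$ can be computed exactly with $O(B^2)$ nodes and no division, with a moderate form. Wherever all the bits are settled,*
$$\|l_G\|\le O(B|G|)+\text{negligible}.$$

*Proof.* For a Boolean function $F$ of at most three bits, define a *gate* whose two output nodes are
$$\sum_{\omega:\,F(\omega)=1}\ \prod_i\beta_i^{\omega_i}(\beta_i')^{1-\omega_i}
\qquad\text{and}\qquad
\sum_{\omega:\,F(\omega)=0}\ \prod_i\beta_i^{\omega_i}(\beta_i')^{1-\omega_i}.$$
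They are nonnegative and sum to $1$. A gate multiplies a bound on the forms by at most a constant, so all forms in a network of $O(B^2)$ gates are moderate.

If the inputs of a gate are settled, every product except one contains a null factor. Each gate multiplies the bound on null nodes by a moderate factor, and a product of $O(B^2)$ such factors is moderate. Hence all bits in the network are settled and represent the correct Boolean values.

The gate for conjunction outputs $\beta_1\beta_2$. The parity $s$ and the majority $c$ of three bits satisfy
$$\beta_1+\beta_2+\beta_3=s+2c \tag{8}$$
identically, because both sides are multi-affine and agree on $\{0,1\}^3$. Binary addition is therefore exact even for bits that are not settled.

Use conjunctions and the identity $-\beta=\beta'-1$ to write $2^{k_0}G=S-A$, with $k_0=O(B)$. Here $A\ge0$ is an integer, and $S$ is a sum of $O(B^2)$ bits with weights $2^k$, $k\ge0$. Choose $W=O(B)$ so that $2^W$ exceeds both $A$ and the total weight in $S$. Add the binary digits of $2^W-A$ to $S$ as constant bits.

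Group the bits into columns by weight, and process the columns from the lowest. By (8), a column of $r$ bits, padded with a zero bit if $r$ is even, reduces to one bit and sends $\lfloor r/2\rfloor$ carries to the next column. The total number of uses of (8) is at most the initial number of bits. We obtain $O(B)$ bits $\gamma_k$ with
$$2^{k_0}G+2^W=\sum_k2^k\gamma_k$$
identically. Clean these bits and compute $G$ from the equivalent identity
$$2^{k_0}G=\gamma_W\sum_{k<W}2^k\gamma_k\;-\;\gamma_W'\Big(1+\sum_{k<W}2^k\gamma_k'\Big)\;+\;\sum_{k>W}2^k\gamma_k .$$

Suppose that the bits are settled. Each of the three terms is formed from nonnegative numbers in $O(B)$ steps. By (7), its form is $O(B)$ times its value, up to a negligible amount. The third term is negligible by the choice of $W$. One of the first two is negligible because $\gamma_W$ is settled. The remaining term thus equals $2^{k_0}|G|$ up to a negligible amount, which proves the bound. ∎

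#### 3.3.2 Extracting digits without branches

**Lemma 6.** *Let $\theta$ be a node with $|\theta|\le2^{B+3}$ and a moderate form. With $O(B)$ nodes and no division, one can compute a bit that is settled wherever $|\cos\theta|\ge2^{-B-1}$. There it represents $1$ if and only if $\cos\theta<0$.*

*Proof.* Put $N=2B+6$ and $\omega=2^{-N}\theta$. Then $1-\omega^2/2=\cos\tilde\omega$, where $\tilde\omega=2\arcsin(\omega/2)$ and $|\tilde\omega-\omega|\le|\omega|^3$. Applying $t\mapsto2t^2-1$ exactly $N$ times gives $c=\cos(2^N\tilde\omega)$. We have $|c-\cos\theta|\le4^{-N}|\theta|^3\le2^{-B-3}$.

Start from the bit $\big(\frac{1-c}2,\frac{1+c}2\big)$ and iterate $\psi(p)=p^2(3-2p)$ on both nodes. Since $\psi$ preserves $[0,1]$ and $\psi(1-p)=1-\psi(p)$, the result after $O(B)$ steps is a bit.

Suppose that $|\cos\theta|\ge2^{-B-1}$. Then $c$ has the sign of $\cos\theta$, and the smaller node starts at a value at most $\frac12-2^{-B-3}$. On $[\frac18,\frac12]$ we have $\frac12-\psi(p)\ge\frac{39}{32}(\frac12-p)$, so this node is at most $\frac18$ after $O(B)$ steps. As $3\psi(p)\le(3p)^2$, its value is negligible after $B$ more steps. One further step squares it and makes it null. ∎

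We treat the jumps of the digits by using two shifted grids.

**Lemma 7.** *Let $v$ be a node with a moderate form. Let $R\in[2^{-B},2^{B+2}]$ be a power of two with $\|v\|_{\mathbf X}\le R/2$, and let $K=2^q$ with $0\le q\le B$. With $O(K+B^2)$ nodes and no division, one can compute:*

- *weights $w_0,w_1\ge0$ with $w_0+w_1=1$;*
- *for each shift $\sigma\in\{0,1\}$, bits $\beta_{\sigma,1},\dots,\beta_{\sigma,B}$ and a node $t_\sigma$ with moderate form, such that identically*
$$t_\sigma=v-\tilde v_\sigma,\qquad \tilde v_\sigma:=R\Big(-1-\sigma2^{-B}+\sum_{k=1}^B2^{1-k}\beta_{\sigma,k}\Big).$$

*At each $\mathbf x\in\mathbf X$ and for each $\sigma$, either $w_\sigma$ is negligible, or all $\beta_{\sigma,k}$ are settled and*
$$|t_\sigma|=O(2^{-B}R),\qquad \|l_{t_\sigma}-l_v\|\le\rho|v|+O(R/K). \tag{9}$$

*Proof.* Let $u_\sigma=\frac12+\frac v{2R}+\sigma2^{-B-1}$, which lies in $(0,1)$. Call $\sigma$ *good* at $\mathbf x$ if $\operatorname{dist}(2^Bu_\sigma,\mathbb Z)\ge\frac18$.

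*Weights.* Let $(w_0,w_1)$ be the bit of Lemma 6 for $\theta=2^{B+1}\pi u_0$. If $0$ is not good, then $\cos\theta>\frac12$ and $w_0$ is null. If $1$ is not good, then $\cos\theta<-\frac12$ and $w_1$ is null.

*Digits.* Fix $\sigma$ and drop it from the indices. Let $\beta_k$ be the cleaned bit of Lemma 6 for $\theta=2^k\pi u-\pi/2$. If $\sigma$ is good, then
$$|\cos\theta|=|\sin(2^k\pi u)|\ge2\operatorname{dist}(2^ku,\mathbb Z)\ge2^{-B-1}.$$
So $\beta_k$ is settled and represents the $k$-th binary digit of $u$. As $v-\tilde v=2R(u-\sum_k2^{-k}\beta_k)$, the first bound in (9) follows.

*Leading digits.* Introduce the table of dyadic constants $T_i=R(2i/K-1)$, for $0\le i<K$. Let $\chi_i$ be the product, over $k\le q$, of $\beta_k$ or $\beta'_k$ according as the $k$-th digit of $i/K$ is $1$ or $0$. A binary tree computes all $\chi_i$ with $O(K)$ nodes. Identically,
$$\sum_i\chi_i=1,\qquad \sum_i\chi_iT_i=R\Big(-1+\sum_{k\le q}2^{1-k}\beta_k\Big).$$
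Compute $A=\sum_i\chi_i\cdot(v-T_i)$ and $\Sigma=\sum_i\chi_i$ by Lemma 2, and put $t^{(q)}=A\cdot(2-\Sigma)$.

If $\sigma$ is good, all $\chi_i$ are null except one. For that index, $d=v-T_i$ satisfies $|d|\le2R/K$. Up to negligible terms, $A=d$ and
$$l_A=l_v-l_{T_i}+d\,l_{\chi_i}+O(R/K),\qquad l_\Sigma=l_{\chi_i}+O(1).$$
The form of $\chi_i$ thus cancels in the product, and $l_{t^{(q)}}=l_v-l_{T_i}+O(R/K)$. Moreover, $\|l_{T_i}\|\le\rho|v|+2R/K$.

*Remaining digits.* Put $t^{(k)}=t^{(k-1)}-2^{1-k}R\,\beta_k$ for $q<k\le B$, and $t=t^{(B)}+\sigma2^{-B}R$. Then $t=v-\tilde v$ identically, and its form is moderate. If $\sigma$ is good, step $k$ handles numbers of size $O(2^{-k}R)$. By (7), it changes the form by $O(2^{-k}R)$. These changes and the last addition contribute $O(R/K)$ in total. ∎

#### 3.3.3 The transformation

Choose one shift for a node $v$ and one for each of its operands. Write $v=\tilde v+t_v$, $a=\tilde a+t_a$ and $b=\tilde b+t_b$ as in Lemma 7. The *residual* of $v$ for these shifts is the following node $z$, in which $G$ is computed by Lemma 5.

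| Node | $G$ | Residual $z$ |
|---|---|---|
| constant $v=c'+c''$, with $c'\in2^{-B}\mathbb Z$ and $0\le c''<2^{-B}$ | $\tilde v-c'$ | $t_v-c''+G$ |
| $v=a\pm b$ | $\tilde v-(\tilde a\pm\tilde b)$ | $t_v-(t_a\pm t_b)+G$ |
| $v=ab$ | $\tilde v-\tilde a\,\tilde b$ | $t_v-(b\,t_a+a\,t_b-t_at_b)+G$ |

For $v=a/b$, take the residual of the product $a=vb$ and divide it by $-b$. In all cases, $z$ is a zero node.

> **Algorithm Compensate**
>
> **Input:** a program $P$, a table size $K$, a number of digits $B\ge\log_2(MK)$.
>
> 1. For each node $v$, let $R_v$ be the least power of two that is at least $\max(2\|v\|_{\mathbf X},2^{-B})$.
> 2. Apply Lemma 7 once to each node. Use table size $K$ for the inputs and the output, and table size $1$ elsewhere.
> 3. For each $j>n$, compute the at most eight residuals of $v_j$. Let $Z_j$ be their sum, each weighted by the product of the weights of its shifts.
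> 4. Compute the adjoints $\bar v_j$.
> 5. **Return** $v_m-\sum_{j>n}\bar v_jZ_j$.

*Proof of Theorem 2.* Each $Z_j$ is a zero node, so the new program $P'$ is compensated and implements $f$. Its size is $O(nK+mB^2)$.

Fix $\mathbf x$, and consider a residual whose shifts all satisfy the second alternative of Lemma 7. The remainders have values $O(M2^{-B})$ and forms $O(M)$. Since $z=0$, we get $|G|=O(M^22^{-B})$, and Lemma 5 gives $\|l_G\|=O(BM^22^{-B})$. By (2), allowing one more factor $M$ for a quotient,
$$l_z=l_{t_v}-\partial_av\;l_{t_a}-\partial_bv\;l_{t_b}+O(BM^32^{-B}). \tag{10}$$
For a constant, the terms in $a$ and $b$ are absent. For any other choice of shifts, the forms in (10) are moderate and the weight is negligible.

For each node $v$, let $y_v=w_0\,l_{t_0}+w_1\,l_{t_1}$, using its own weights and remainders. Average (10) with the help of Property 1. In the notation of Lemma 1,
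$$l_{Z_j}=\Delta_{v_j}+O(BM^32^{-B}).$$
By Lemma 1, the $y_v$ of all intermediate nodes cancel. The output of $P'$ has the form
$$f\,e+(l_{v_m}-y_{v_m})+\sum_i\partial_if\;y_{x_i}+O(mBM^42^{-B}),$$
where $e$ is the error variable of the last subtraction. By (9),
$$\|l_{v_m}-y_{v_m}\|\le\rho|f|+O(R_{v_m}/K),\qquad \|y_{x_i}\|\le(1+\rho)|x_i|+O(R_{x_i}/K).$$
Finally, $R_v\le4\|v\|_{\mathbf X}+2^{-B}$. A choice $B=O(\log(mMK/\delta))$ makes the sum of all terms containing $2^{-B}$ at most $\delta$. ∎

**Remark 2.** Suppose that the values of $P$ and the reciprocals of its divisors are bounded by $M_0\ge2$. Then (2) and its analogue for adjoints allow $M=(3M_0^2)^m$. The size of $P'$ is thus polynomial in $m$, $\log M_0$, $K$ and $\log(1/\delta)$, even if the error of $P$ is exponential in $m$.

### 3.4 Optimal Convergence Rate

Theorem 2 removes the instability of $P$ at polylogarithmic cost, but it approaches $\Lambda_0$ only at the rate $1/K$. This rate cannot be improved.

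**Theorem 3.** *Suppose that $f$ is not affine and cannot be computed with one operation. There is $c_1>0$, depending only on $f$ and $\mathbf X$, with the following property. For every $C$, every program that implements $f$ with at most $K$ distinct exact constants satisfies*
$$\|\Lambda_P-\Lambda_0\|_{\mathbf X}\ge\frac{c_1}{K+1}.$$

*Proof.* If $P$ ends with a product or a quotient, Lemma 4 gives the lower bound $\|f\|_{\mathbf X}$. Assume that $P$ ends with $a\pm b$.

Some partial derivative, say $\partial_1f$, is not constant. Choose an interior point $\xi$ with $\partial_1f(\xi)\notin\mathbb Z$ and $|\xi_1|\notin\{0,|\xi_2|,\dots,|\xi_n|\}$. Varying only the first coordinate, we find a segment in $\mathbf X$ on which:

- $\operatorname{dist}(\partial_1f,\mathbb Z)\ge\eta>0$;
- $|x_1|$ ranges over an interval $J$, of length $\ell>0$, that avoids $0,|\xi_2|,\dots,|\xi_n|$.

These choices do not depend on $P$.

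Put $h=\ell/(6(K+1))$. Some interval $(p-3h,p+3h)\subseteq J$ contains the modulus of no exact constant of $P$. Let $\mathbf x$ be the point of the segment with $|x_1|=p$. For some $k\in\{0,1,2\}$, the set $\{t:kh<|t-p|<(k+1)h\}$ contains neither $|a(\mathbf x)|$ nor $|b(\mathbf x)|$.

Define an odd function $D$ as follows. For $t\ge0$, it equals $h/2$ if $|t-p|\le kh$, it equals $0$ if $|t-p|\ge(k+1)h$, and it is linear in between. It vanishes on the exact constants of $P$, and it satisfies (D1)–(D3) by Lemma 3.

At $\mathbf x$ we have $D(a)\pm D(b)\in\frac h2\mathbb Z$. Also $|D(x_1)|=h/2$, and $D(x_i)=0$ for $i\ge2$. By (4),
$$\Lambda_P(\mathbf x)-\Lambda_0(\mathbf x)\ge\frac{\eta h}2=\frac{\eta\,\ell}{12(K+1)} .\qquad∎$$

**Corollary 2.** *Let $C=\mathbb D$, and fix $f$ as in Theorem 3. As $\delta\to0$, the least size of a program for $f$ with $\Lambda_P\le\Lambda_0+\delta$ on $\mathbf X$ is $\Theta(1/\delta)$.*

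*Proof.* Constants are nodes, so Theorem 3 gives the lower bound. For the upper bound, apply Theorem 2 to a fixed program, with $\delta/2$ in place of $\delta$ and $K$ of order $1/\delta$. ∎

This corollary concerns closeness at every point. The maxima of $\Lambda_P$ and $\Lambda_0$ can agree for a small program, as they do for $x\times(x-1)$ on $[0,1]$.

## 4 Applications & Results

### 4.1 Sums, Products and Dot Products

For a program defined on the open positive orthant, let $\Gamma(P)$ be the supremum there of $(\Lambda_P-\kappa)/f$. This is the usual first-order error constant for exact positive inputs.

**Proposition 3.** *The following hold for every $C$.*

1. *Every program for $x_1+\dots+x_n$, with $n\ge3$, has $\Gamma\ge2-2/n$. Some program has $\Gamma\le2$.*
2. *Every program for a monomial $\mathbf x^\alpha$, with $\alpha\in\mathbb N^n$ and degree $d\ge2$, has $\Gamma\ge d-1$. Repeated multiplication attains this value.*
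3. *Every program without constants or divisions for $\sum_{i=1}^nx_iy_i$, with $n\ge2$, has $\Gamma\ge3-2/n$. Some such program has $\Gamma\le3$.*

*Proof.* The upper bounds follow from Lemma 2 and (2). For parts 1 and 2, take $D$ as in case 3 of Lemma 3, with $\tau\ge1$ larger than the moduli of all exact constants of $P$.

In part 1, Lemma 4 lets us assume that $P$ ends with $a\pm b$. Take all $x_i=\tau$, so that $f=n\tau$ and $D(x_i)=0$. As $|D(t)-t|\le\tau$, we have $D(a)\pm D(b)\ge(n-2)\tau$. By (4), $\Lambda_P-\kappa\ge(2n-2)\tau$.

In part 2, take all $x_i=t$. Proposition 1 gives $\Gamma\ge|D(t^d)/t^d-d\,D(t)/t|$, which tends to $d-1$ as $t\to\infty$.

In part 3, all nodes are polynomials that vanish at the origin, and $f$ is irreducible. So $P$ ends with $a\pm b$. Take $D$ as in case 4 of Lemma 3, and all inputs equal to $1$. By (4), $\Lambda_P-\kappa\ge n+(2n-2)$. ∎

In the simple model, compensated summation with separately accumulated corrections is therefore asymptotically optimal among all straight-line programs, including nonlinear ones.

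### 4.2 Three Benchmarks

For the benchmarks of [1] listed below, all monomials take their largest modulus with a common sign at one vertex of the box. Both $\Lambda_0$ and the right-hand side of (5) are maximal at that vertex, so they can be evaluated by hand. We take $\varepsilon=2^{-53}$.

| Benchmark | FPBern bound reported in [1] | Infimum over all programs, $C=\mathbb D$ | Lower bound for all programs, $C=\emptyset$ |
|---|---|---|---|
| rigidBody1 | $5.33\cdot10^{-13}$ | $2085\,\varepsilon\approx2.31\cdot10^{-13}$ | $2760\,\varepsilon\approx3.06\cdot10^{-13}$ |
| rigidBody2 | $6.48\cdot10^{-11}$ | $284205\,\varepsilon\approx3.16\cdot10^{-11}$ | $450930\,\varepsilon\approx5.01\cdot10^{-11}$ |
| magnetism | $1.27\cdot10^{-14}$ | $41\,\varepsilon\approx4.55\cdot10^{-15}$ | $54\,\varepsilon\approx6.00\cdot10^{-15}$ |

No rewriting can lower these three reported bounds by a factor of $3$ within the model.

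## 5 Conclusion and Future Works

Approximate derivations certify lower bounds on the first-order roundoff error of all programs for a function. These certificates are complete for compensated programs, and complete up to one rounding of the result in general. Within the simple rounding model, the instability of a particular program can be removed at polylogarithmic overhead. For the functions of Theorem 3, coming within $\delta$ of $\Lambda_0$ everywhere takes on the order of $1/\delta$ exact constants.

These results have two limits. First, the lower bounds apply to the model, and so to every tool that is sound for it. Actual IEEE arithmetic has exact operations that the model does not see. Second, the upper bounds control only the linear part of the error. The remainder is $O(\varepsilon^2)$ for each fixed program, but we have not bounded its constant, and we do not claim that Algorithm Compensate is useful in double precision.

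It would be worth finding a version of Theorem 2 at fixed $\varepsilon$. We also leave open the exact optimum over all programs for general $f$ and $C$, which Theorem 1 confines to an interval of length $|f|$. Finally, each finite set of relations in the proof of Theorem 1 gives a linear program that bounds $N_C$ from above. We do not know how fast these bounds can be made to converge.
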